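# Adversarial Multi-armed Bandit Algorithm for Anonymous Feedback with Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial multi-armed bandit (MAB) problem with composite anonymous feedback, the loss of each pull is spread over $d$ rounds, and the learner sees only the sum of what arrives in each round. With $K$ arms and $T$ rounds, regret of order $\sqrt{dKT}$ is attainable when $d$ is known. The existing algorithms for unknown $d$ guarantee only order $T^{2/3}$. This paper determines the cost of not knowing $d$ against an oblivious adversary. We give an algorithm with one parameter $G$ whose regret is $G+dKT/G$, up to logarithmic factors, for all $d$ simultaneously. Taking $G=\sqrt{KT}$ gives $O(\sqrt T)$ regret with nearly linear dependence on $d$. We prove that no algorithm has a better trade-off, apart from the logarithmic factors. Both results extend to unbounded delays with arbitrary tails.

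**Keywords:** Adversarial multi-armed bandit · Composite anonymous feedback · Unknown delay

## 1 Introduction

In the adversarial multi-armed bandit (MAB) problem (Auer et al., 2002), a learner pulls one of $K$ arms in each of $T$ rounds and tries to lose little more than the best single arm. The standard protocol reports the loss of every pull at once. Many applications report only totals.

Consider a retailer who runs one of $K$ advertising campaigns each day. Some customers respond on the same day and others weeks later. The daily sales figure mixes the effects of many past campaigns and does not say which campaign caused which sale. For the same reason, it does not show how long customers take to respond.

Cesa-Bianchi et al. (2018, 2022) formalized this situation as *composite anonymous feedback*. If every loss is spread over at most $d$ rounds, their algorithm has regret $O(\sqrt{dKT})$. It needs $d$ as an input, and an input that is too small voids the guarantee. Wang et al. (2021) removed this requirement at the price of regret of order $T^{2/3}$. Wan et al. (2022) showed that $T^{2/3}$ is necessary if the delays can react to the learner's pulls. In the original model, where the delays are fixed in advance, this leaves open whether $\sqrt T$ regret is possible without knowing $d$, and at what cost in $d$.

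We answer both questions. Our algorithm runs randomized experiments on many time scales at once. It analyzes each experiment with a mean-zero contrast, which cancels the losses left over from earlier pulls. Experiments shorter than the true delay can mislead the learner. A single potential function limits the damage they do and indicates when to discard them.

The contributions are the following.

- We give an algorithm that has no information about $d$ and whose regret is $O\big(d\log^6(2d)\,\sqrt{KT}\log K\big)$ for every $d$.
- We identify the whole trade-off. An algorithm with worst-case regret $G$ in the absence of delays must have regret of order $G+\min\{dKT/G,\,T\}$ in their presence. Our algorithm attains this, up to logarithmic factors, for all $d$ at once.
- We prove the same characterization for every bound on the tail of the delays. In particular, the minimax regret under total delay $D$ is $\sqrt{KT}+(DKT)^{1/3}$, up to a factor $O(\log K)$.
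- For known $d$, we remove the logarithmic factor from the existing lower bound, so the minimax regret is $\Theta(\sqrt{dKT})$.

## 2 Preliminaries

This section fixes notation and recalls the results for labelled feedback against which ours should be compared.

Throughout, $T\ge K\ge2$. We write $e_1,\dots,e_K$ for the standard basis of $\mathbb R^K$, $e_0$ for the zero vector, and $\mathbf 1$ for the all-ones vector. The letters $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

An oblivious adversary fixes loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$. The learner pulls arm $a(t)$ in round $t$, and its regret is

$$R(T)=\mathbb E\sum_{t=1}^T\ell_t(a(t))-\min_{i}\sum_{t=1}^T\ell_t(i).$$

Suppose first that $\ell_t(a(t))$ is observed immediately. Regret $O(\sqrt{KT})$ is then attainable (Audibert and Bubeck, 2009). By Theorem 5.1 of Auer et al. (2002), every algorithm has

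$$\sup R(T)\ge \sqrt{KT}/20, \tag{1}$$

where the supremum is over loss sequences.

Suppose next that each loss arrives late, but with a label giving its round of origin. If the delays sum to $D$, regret $O(\sqrt{KT}+\sqrt{D\log K})$ is attainable without knowing $D$ (Zimmert and Seldin, 2020). The labels reveal the delays, so the learner can adapt to them.

We will use one identity from prediction with expert advice. If $u$ is a positive vector and $\pi=u/\|u\|_1$, then for every loss vector $\ell$,

$$\sum_{i}u_i\big(\langle\pi,\ell\rangle-\ell(i)\big)=0. \tag{2}$$

Gaillard et al. (2014) and Koolen and van Erven (2015) use (2) to control a total weight while running many learning rates together. Our potential function follows the same principle.

## 3 MAB with composite anonymous feedback

### 3.1 Composite loss model

An *environment* is an array of numbers $\ell_t^{(v)}(i)\ge0$, fixed before play, such that

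$$\ell_t(i):=\sum_{v\ge0}\ell_t^{(v)}(i)\le1 .$$

If arm $i$ is pulled in round $t$, the component $\ell_t^{(v)}(i)$ arrives in round $t+v$. In round $t$ the learner observes only

$$y(t)=\sum_{u\le t}\ell_u^{(t-u)}(a(u)).$$

Regret is defined from the full losses $\ell_t$, as in Section 2. For an integer $d\ge1$, define the *late mass*

$$\Lambda(d)=\sum_{t=1}^T\lambda_t(d),\qquad \lambda_t(d)=\max_i\sum_{v\ge d}\ell_t^{(v)}(i).$$

The environment has *span* $d$ if $\Lambda(d)=0$. It is *undelayed* if it has span $1$. We do not assume that the span is finite.

Our upper and lower bounds are both expressed through

$$\Gamma(G,\Lambda)=G+\min_{d\ge1}\Big\{\frac{dKT}{G}+\Lambda(d)\Big\}. \tag{3}$$

### 3.2 Related work

Pike-Burke et al. (2018) introduced anonymous feedback for stochastic bandits, assuming that a bound on the expected delay is known.

The adversarial model above is due to Cesa-Bianchi et al. (2018). Their method holds an arm for a random stretch of order $d$ rounds and uses only the observations that earlier arms can no longer affect. Cesa-Bianchi et al. (2022) obtain regret $O(\sqrt{dKT})$ in this way, with a lower bound that matches up to a logarithmic factor. Running the method with a guess $\hat d$ gives $O(\sqrt{\hat dKT})$ when $d\le\hat d$ and no guarantee otherwise.

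Wang et al. (2021) and Wan et al. (2022) hold each arm for a long batch and bound the contamination at its ends in the worst case. This needs no knowledge of $d$ and gives regret of order $T^{2/3}$. The matching lower bound of Wan et al. (2022) uses delays that depend on the learner's pulls, so it does not apply here.

Unknown parameters are often handled by running several algorithms under a master (Agarwal et al., 2017). The master must observe the loss of the algorithm that it selects, and anonymous feedback hides this loss. Trade-offs in which the product of two regrets is bounded below appear in Lattimore (2015), for a favored arm, and in Marinov and Zimmert (2021), for nested policy classes.

Our estimator borrows a technique from semiparametric bandits (Greenewald et al., 2017; Krishnamurthy et al., 2018; Kim and Paik, 2019). Multiplying an observation by a mean-zero function of the random action cancels any baseline determined by the past. In our setting the observation also contains losses of *later* pulls. Those can depend on the action and need a separate argument.

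## 4 Proposed method

The algorithm runs in phases. In each phase it maintains a number of *levels*, where level $k$ divides time into *cells* of $B_k=2^kb$ rounds. The levels jointly determine a default distribution $\pi(t)$ over the arms.

At the start of a cell, a level may select an arm as its *probe*. That arm then replaces the default on a fixed share of the cell. Comparing cells with and without a probe shows whether the arm beats the default, provided that the cells are longer than the delays.

### 4.1 Proposed algorithm

---

**Algorithm 1.** Input: $G\in(0,T]$.

Set $\eta=\dfrac{G}{4KT}$, $\ \sigma_k=\dfrac1{(k+1)(k+2)}$ for $k\ge 0$, and $b=\lceil\eta^2KT\rceil$.

**At the start of a phase.** If $b>\eta T$, pull arm 1 in all remaining rounds. Otherwise the levels are the integers $k\ge0$ with $B_k:=2^kb\le\eta T$.

Level $k$ cuts the coming rounds into consecutive cells of length $B_k$. It stores two vectors in $\mathbb R^K$, one for its odd-numbered cells and one for its even-numbered cells. All their entries start at $\sigma_k^2b/(128KB_k)$. Let $w_k(t)$ be the vector belonging to the cell that contains round $t$.

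**In each round $t$ of the phase:**

1. For each cell $c$ that starts at $t$, with level $k$, put $w_c=w_k(t)$. Draw its probe $J_c\in\{0,1,\dots,K\}$ independently, with $\mathbb P(J_c=i)=w_{c,i}$ for $i\ge1$.

2. Let $z_k(t)=e_{J_c}$, where $c$ is the current cell of level $k$. Compute
$$\pi(t)=\frac{\sum_k\sigma_kw_k(t)}{\sum_k\sigma_k\|w_k(t)\|_1},\qquad x(t)=\pi(t)+\sum_k\sigma_k\big\{z_k(t)-\langle\mathbf 1,z_k(t)\rangle\,\pi(t)\big\}.$$
Pull $a(t)\sim x(t)$ and observe $y(t)$.

3. For each cell $c$ whose *successor* ends at $t$, with level $k$, let $S_c$ be the sum of the observations in $c$ and its successor. Compute
$$\hat r_{c,i}=\Big(\frac{I(J_c=0)}{1-\|w_c\|_1}-\frac{I(J_c=i)}{w_{c,i}}\Big)\min\Big\{1,\frac{S_c}{3B_k}\Big\},\qquad i=1,\dots,K. \tag{4}$$
Multiply entry $i$ of the stored vector of $c$ by $\exp(\eta\sigma_k\hat r_{c,i})$.

4. Compute $\Psi=\sum_k(B_k/\sigma_k)\times(\text{sum of the entries of the two vectors of level }k)$. If $\Psi>b/2$, double $b$ and start a new phase.

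---

We have $\eta\le1/8$, $\sigma_k\le1/2$ and $\sum_k\sigma_k\le1$. In particular, $x(t)$ is a probability vector. A phase starts with $\Psi\le b/64$, so in each of its rounds

$$\sum_k\frac{B_k}{\sigma_k}\|w_k(t)\|_1\le\frac b2 . \tag{5}$$

Hence $\|w_k(t)\|_1\le1/4$, and Step 1 is well defined. The probe probabilities are deliberately left unnormalized, so that (5) keeps long probes rare.

**Theorem 4.1.** *For every $G\in(0,T]$ and every environment, the regret of Algorithm 1 satisfies*

$$R(T)\le C\,\Gamma\,\log^6\!\Big(\frac{2\Gamma}{G}\Big)\log K,\qquad\text{where }\Gamma=\Gamma(G,\Lambda).$$

*In particular, with $G=\sqrt{KT}$, every environment of span $d$ has $R(T)\le C\,d\log^6(2d)\sqrt{KT}\log K$.*

The proof is in Appendix C. Its main ingredient is a bound on the bias of the estimator (4), which we state after fixing some conventions.

Fix a phase with $b\le\eta T$ and condition on everything before it. Renumber the rounds so that the phase starts at round 1. Let $T'\le T$ be the last round of the game and $\tau\le T'$ the last round of the phase.

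For the analysis only, we continue the phase beyond $\tau$. Pulls after round $T'$ have zero loss. After round $\tau$, Steps 1 and 2 run forever with the stored vectors held at their values from the *beginning* of round $\tau$, and the estimates (4) are computed but not applied. Every cell then has an estimate, and (5) holds in every round.

Let $\mathcal F_t$ be the history through round $t$. For a cell $c$ with first round $s$, write $\mathbb E_c=\mathbb E[\,\cdot\mid\mathcal F_{s-1}]$. Let $\mathcal C_k$ be the set of cells of level $k$ that start by round $T'$. Define the instantaneous regret of the default distribution by

$$\rho_i(t)=\langle\pi(t),\ell_t\rangle-\ell_t(i).$$

By (2), in every round,

$$\sum_k\sigma_k\langle w_k(t),\rho(t)\rangle=0 . \tag{6}$$

**Theorem 4.2.** *Let $k$ be a level with $B_k\ge d$. For each cell $c\in\mathcal C_k$, with first round $s$, there is an $\mathcal F_{s-1}$-measurable $\varepsilon_c\ge0$ such that, for all arms $i$,*

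$$\Big|\,\mathbb E_c\,\hat r_{c,i}-\frac{\sigma_k}{3B_k}\,\mathbb E_c\sum_{t\in c}\rho_i(t)\Big|\le\varepsilon_c .$$

*Moreover,*

$$\sum_{c\in\mathcal C_k}\mathbb E\,\varepsilon_c\le\frac{96\,\eta KT}{b}+\frac{\Lambda(d)}{B_k}.$$

Theorem 4.2 asks nothing of the other levels, and we use it in two ways.

First, one sufficiently long level controls the regret of a phase. Its log-weights track the regret, and (5) caps its weights.

Second, when all levels are sufficiently long, (6) cancels the first-order drift of $\Psi$. The phase is then unlikely to end, so $b$ does not grow much beyond the scale it needs.

### 4.2 A sketch of proof for Theorem 4.2

Let $W_c=\{s,\dots,s+2B_k-1\}$ be the *window* formed by $c$ and its successor. Then

$$S_c=\nu_c+\sum_{t\in W_c}g_t(a(t)),\qquad g_t(i)=\sum_{v:\ t+v\in W_c}\ell_t^{(v)}(i), \tag{7}$$

where $\nu_c$ is the loss that arrives in $W_c$ from pulls made before round $s$. The vectors $g_t\in[0,1]^K$ are nonrandom because the adversary is oblivious.

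Apart from the truncation in (4), $3B_k\,\mathbb E_c\hat r_{c,i}$ is the difference between the conditional means of $S_c$ given $J_c=0$ and given $J_c=i$. The baseline $\nu_c$ is fixed before the probe is drawn, so it cancels.

If the weights stayed constant during $W_c$, the contributions of all other probes would cancel too. What remains would be $\sigma_k\sum_{t\in c}\langle\pi(t)-e_i,g_t\rangle$, and for $t\in c$ the vector $g_t$ equals $\ell_t$ up to the late mass.

The weights do move, and their movement can depend on $J_c$. However, an update changes the log-weights by $O(\eta K)$ on average, and there are $O(T/b)$ updates in total. This gives the first error term. Appendix B contains the details.

## 5 Lower bound

The next result shows that the trade-off in Theorem 4.1 is forced.

**Theorem 5.1.** *Consider any algorithm, and let $G$ be the supremum of its regret over undelayed environments. Let $d\ge2$ be an integer and let $\lambda\in[0,T]$. Over environments with span $d$ and $\Lambda(1)\le\lambda$,*

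$$\sup R(T)\ge c_0\Big(G+\min\Big\{\lambda,\frac{dKT}{G}\Big\}\Big).$$

The proof, in Appendix D, uses an arm that looks worse by $\Delta$ when it is pulled but is better by $\Delta$ once the delayed losses are counted. Discovering this takes order $d/\Delta^2$ pulls of that arm. The guarantee in undelayed environments allows only order $G/(K\Delta)$ pulls.

**Corollary 5.2.** *Let $\bar\Lambda:\{1,2,\dots\}\to[0,T]$ be nonincreasing. For any algorithm, with $G$ as in Theorem 5.1, the supremum of the regret over environments with $\Lambda\le\bar\Lambda$ is at least $c_0\,\Gamma(G,\bar\Lambda)$.*

*Proof.* Let $d$ be the smallest positive integer with $\bar\Lambda(d)\le dKT/G$. Then $\Gamma(G,\bar\Lambda)\le G+2dKT/G$.

If $d=1$, then (1) gives $\Gamma(G,\bar\Lambda)\le801G$. The class contains all undelayed environments, so the claim follows.

If $d\ge2$, apply Theorem 5.1 with $\lambda=\bar\Lambda(d-1)$. By monotonicity, the environments in that theorem satisfy $\Lambda\le\bar\Lambda$. By minimality of $d$, we have $\lambda>(d-1)KT/G\ge dKT/(2G)$, which gives the claim. ∎

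Thus, given any competing algorithm, one choice of $G$ makes Algorithm 1 match its worst-case regret on all of these classes simultaneously, up to the logarithmic factors in Theorem 4.1.

## 6 Rates for bounded span and bounded total delay

**Bounded span.** If an algorithm has regret $O(\sqrt{KT})$ in undelayed environments, Theorem 5.1 with $\lambda=T$ shows that its regret under span $d$ is $\Omega(\min\{d\sqrt{KT},T\})$. The nearly linear dependence on $d$ in Theorem 4.1 is therefore necessary. In particular, no algorithm attains $\sqrt{dKT}$ for all $d$ at once.

For $dK\le T$, minimizing the lower bound over $G$ gives $\Omega(\sqrt{dKT})$ for every algorithm, including those that know $d$. This matches the upper bound of Cesa-Bianchi et al. (2022) up to a constant.

**Bounded total delay.** Suppose that $\sum_t\max_i\sum_v v\,\ell_t^{(v)}(i)\le D$, where $0<D\le T^2/K$. Then $\Lambda(d)\le D/d$. Taking $d=\lceil\sqrt{DG/(KT)}\rceil$ in (3) gives

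$$\Gamma\le G+KT/G+2\sqrt{DKT/G}.$$

Put $H=(DKT)^{1/3}$. The choice $G=\max\{\sqrt{KT},H\}$ gives $\Gamma\le4G$, and hence regret $O(G\log K)$.

For the converse, (1) suffices when $H<\sqrt{KT}$. Otherwise apply Theorem 5.1 with $d=\lceil2H^2/(KT)\rceil$ and $\lambda=H/3$. The environments in that theorem have total delay at most $d\lambda\le D$. Either $G\ge H$ or $dKT/G\ge2H$, so the regret is $\Omega(H)$.

Table 1 collects these rates.

| Class of environments | Algorithm tuned to the class | Algorithm with undelayed regret $G$ |
|---|---|---|
| Span $d$ | $\sqrt{dKT}$ | $G+dKT/G$ |
| Total delay $D$ | $\sqrt{KT}+(DKT)^{1/3}$ | $G+\sqrt{DKT/G}$ |

*Table 1: Optimal regret up to logarithmic factors, capped at $T$. The lower bound in the last entry follows from the proof of Corollary 5.2 with $\bar\Lambda(d)=\min\{T,D/d\}$, whose environments have total delay at most $(d-1)\bar\Lambda(d-1)\le D$.*

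## 7 Concluding remarks

Against an oblivious adversary, $\sqrt T$ regret under composite anonymous feedback does not require knowledge of the delay. An algorithm that remains optimal without delays pays a factor $d$ in place of $\sqrt d$, and this cannot be avoided.

Our guarantee is in expectation. The upper and lower bounds differ by the factor $\log^6(2\Gamma/G)\log K$, and we do not know whether any part of it is necessary.

# Appendix

## A Preliminaries

**Lemma A.1.** *For positive vectors $p$ and $q$,*

$$\|p-q\|_1\le\tfrac12(\|p\|_1+\|q\|_1)\max_i|\log(p_i/q_i)| .$$

*Proof.* The logarithmic mean is at most the arithmetic mean, so $|p_i-q_i|\le\frac12(p_i+q_i)|\log(p_i/q_i)|$. Sum over $i$. ∎

The *affinity* of two densities $p$ and $q$ is $\int\sqrt{pq}$.

**Lemma A.2.** *Let $P$ and $Q$ be laws of $(V_1,\dots,V_m)$. Suppose that their conditional densities of $V_n$ given $V_1,\dots,V_{n-1}$ have affinity at least $1-\beta_n$, where $\beta_n\ge0$ is a function of $V_1,\dots,V_{n-1}$. If $\sum_n\beta_n\le\beta\le1$ on every path, then the total variation distance between $P$ and $Q$ is at most $\sqrt{2\beta}$.*

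*Proof.* We show by induction on $m$ that the joint affinity is at least $1-\beta$. The case $m=1$ is the hypothesis. For larger $m$, the remaining variables have affinity at least $1-(\beta-\beta_1)$ given any value of $V_1$. So the joint affinity is at least $(1-\beta_1)(1-\beta+\beta_1)\ge1-\beta$. By Le Cam's inequality, the total variation distance is at most $\sqrt{1-(1-\beta)^2}\le\sqrt{2\beta}$. ∎

**Lemma A.3.** *Let $f(u)=4\sin^2(2\pi u)$ on $[0,1/2]$ and $f(u)=0$ elsewhere. Then $f$ is a density, and its affinity with $f(\cdot+h)$ is at least $1-20h^2$.*

*Proof.* Direct integration gives $\int f=1$. The function $\psi=\sqrt f$ is absolutely continuous on $\mathbb R$, and $\|\psi'\|_2^2=4\pi^2$. One minus the affinity equals $\frac12\|\psi(\cdot+h)-\psi\|_2^2$, which is at most $\frac12h^2\|\psi'\|_2^2\le20h^2$. ∎

## B Proof of Theorem 4.2

Fix a cell $c\in\mathcal C_k$ with first round $s$, and write $B=B_k$. For $t\in W_c$ and each level $l$, let $\bar w_l(t)$ and $\bar\pi(t)$ be the values that $w_l(t)$ and $\pi(t)$ would take if no stored vector changed after the beginning of round $s$. These are $\mathcal F_{s-1}$-measurable.

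### B.1 Movement of the weights

The following lemma makes no assumption on the delays.

**Lemma B.1.** *There is an $\mathcal F_{s-1}$-measurable $\delta_c\ge0$ such that, for all $t\in W_c$, all levels $l$ and all $j\in\{0,\dots,K\}$,*

$$\mathbb E_c\big[\|w_l(t)-\bar w_l(t)\|_1\,\big|\,J_c=j\big]\le\delta_c,\qquad \mathbb E_c\big[\|\pi(t)-\bar\pi(t)\|_1\,\big|\,J_c=j\big]\le2\delta_c .$$

*Moreover, $\sum_{c\in\mathcal C_k}\mathbb E\,\delta_c\le16\eta KT/b$.*

*Proof.* For a cell $c'$ of any level, define

$$\alpha_{c'}=\eta\Big(\frac{I(J_{c'}=0)}{1-\|w_{c'}\|_1}+\sum_{i=1}^K\frac{I(J_{c'}=i)}{w_{c',i}}\Big).$$

By (4), the update of $c'$ changes each log-weight by at most $\alpha_{c'}$. The value of $\alpha_{c'}$ is determined as soon as $J_{c'}$ is drawn. Its conditional mean, given all earlier rounds and the other probes drawn in the same round, is $\eta(K+1)$.

Let $\mathcal U_c$ be the nonrandom set of cells whose updates are scheduled in rounds $s,\dots,s+2B-2$. This set does not contain $c$, whose update is scheduled in round $s+2B-1$. Put

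$$A_c=\sum_{c'\in\mathcal U_c}\alpha_{c'},\qquad \delta_c=\mathbb E_cA_c .$$

If $c'\in\mathcal U_c$ starts before $s$, then $\alpha_{c'}$ is $\mathcal F_{s-1}$-measurable. Otherwise $\mathbb E_c[\alpha_{c'}\mid J_c=j]=\eta(K+1)$. Hence $\mathbb E_c[A_c\mid J_c=j]=\delta_c$ for every $j$.

For $t\in W_c$, the logarithms of corresponding entries of $w_l(t)$ and $\bar w_l(t)$ differ by at most $A_c$. After normalization, those of $\pi(t)$ and $\bar\pi(t)$ differ by at most $2A_c$. Lemma A.1 now gives the first two claims.

Every update in $\bigcup_{c\in\mathcal C_k}\mathcal U_c$ is scheduled by round $T+2B\le2T$. There are at most $\sum_l2T/B_l\le4T/b$ such updates, and each lies in at most two of the sets $\mathcal U_c$. Therefore

$$\sum_{c\in\mathcal C_k}\mathbb E\,\delta_c\le\eta(K+1)\cdot\frac{8T}{b}\le\frac{16\eta KT}{b}. \qquad∎$$

### B.2 Effect of a probe on the pulls

For $t\in W_c$, define the linear map $M_tz=z-\langle\mathbf 1,z\rangle\bar\pi(t)$. It satisfies $\|M_tz\|_1\le2\|z\|_1$. By Step 2 of the algorithm,

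$$x(t)=\bar\pi(t)+\sum_l\sigma_lM_tz_l(t)+\theta_t\big(\pi(t)-\bar\pi(t)\big),$$

where $\theta_t=1-\sum_l\sigma_l\langle\mathbf 1,z_l(t)\rangle\in[0,1]$.

Condition on $\mathcal F_{s-1}$ and on $J_c=j$. For each level $l$, the cell containing $t$ is of one of three kinds.

- It started before $s$. Then $z_l(t)$ is $\mathcal F_{s-1}$-measurable.
- It is $c$. Then $z_l(t)=e_j$.
- It is another cell that starts at or after $s$. Then $z_l(t)$ has the same conditional mean as $w_l(t)$. By Lemma B.1, this mean is within $\delta_c$ of $\bar w_l(t)$ in $L_1$-norm.

Since $\sum_l\sigma_l\le1$, there is an $\mathcal F_{s-1}$-measurable vector $\bar x(t)$, the same for all $j$, such that

$$\big\|\,\mathbb E_c[x(t)\mid J_c=j]-\bar x(t)-I(t\in c)\,\sigma_kM_te_j\,\big\|_1\le4\delta_c . \tag{8}$$

### B.3 Effect of a probe on the feedback

Apply (8) with $j=0$ and $j=i$ to each of the $2B$ terms of the sum in (7). The baseline $\nu_c$ and the vectors $\bar x(t)$ cancel, which leaves

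$$\Big|\,\mathbb E_c[S_c\mid J_c=0]-\mathbb E_c[S_c\mid J_c=i]-\sigma_k\sum_{t\in c}\langle\bar\pi(t)-e_i,g_t\rangle\Big|\le16B\delta_c . \tag{9}$$

For $t\in c$, the vector $g_t$ includes all components with delay at most $B$. As $B\ge d$, the entries of $\ell_t-g_t$ lie in $[0,\lambda_t(d)]$. Together with Lemma B.1, this gives

$$\big|\langle\bar\pi(t)-e_i,g_t\rangle-\mathbb E_c\,\rho_i(t)\big|\le\lambda_t(d)+2\delta_c . \tag{10}$$

It remains to account for the truncation. Let $\mu_c$ be the part of $\nu_c$ made up of components with delay at least $d$, including those from earlier phases. It is $\mathcal F_{s-1}$-measurable. The rest of $\nu_c$ comes from the $B$ rounds before $s$, so $\nu_c\le B+\mu_c$ and $S_c\le3B+\mu_c$. Thus

$$0\le S_c-\min\{S_c,3B\}\le\mu_c . \tag{11}$$

By (4),

$$3B\,\mathbb E_c\hat r_{c,i}=\mathbb E_c[\min\{S_c,3B\}\mid J_c=0]-\mathbb E_c[\min\{S_c,3B\}\mid J_c=i].$$

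Combining this with (9), (10) and (11) proves the first claim of the theorem, with

$$\varepsilon_c=6\delta_c+\frac1{3B}\Big(\mu_c+\sum_{t\in c}\lambda_t(d)\Big).$$

Each round lies in at most two windows of level $k$, so $\sum_{c\in\mathcal C_k}\mu_c\le2\Lambda(d)$. The second claim now follows from Lemma B.1. ∎

## C Proof of Theorem 4.1

Let $d$ attain the minimum in (3), and let $i$ be the best arm over the whole game. Stages (a)–(c) concern one phase with $b\le\eta T$, conditionally on the history before it.

Call a cell *live* if its first round $s$ satisfies $s\le\tau$. This event belongs to $\mathcal F_{s-1}$. In the expectation of a sum over live cells, each term may therefore be replaced by its conditional mean under $\mathbb E_c$.

**(a)** We first show that one sufficiently long level bounds the regret of the default distribution.

**Proposition C.1.** *If $k$ is a level with $B_k\ge d$, then*

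$$\mathbb E\sum_{t\le\tau}\rho_i(t)\le C(k+2)^5\log K\,\Big(\frac{B_k}{\eta}+\Lambda(d)\Big).$$

*Proof.* Consider the live cells of level $k$ of one parity. When the last of them starts, the updates of all the others have been applied. Entry $i$ of their vector began at $\sigma_k^2b/(128KB_k)$, and by (5) it is now at most $\sigma_kb/(2B_k)$. The estimate of the last cell is at most $2$. Adding the two parities,

$$\eta\sigma_k\sum_{\text{live }c\in\mathcal C_k}\hat r_{c,i}\le2\log\frac{64K}{\sigma_k}+4\eta\sigma_k\le3\log\frac{64K}{\sigma_k}.$$

Take expectations and apply Theorem 4.2. The live cells cover rounds $1,\dots,\tau$ and fewer than $B_k$ further rounds, and $|\rho_i(t)|\le1$. Hence

$$\mathbb E\sum_{t\le\tau}\rho_i(t)\le\frac{9B_k}{\eta\sigma_k^2}\log\frac{64K}{\sigma_k}+\frac{288B_k\eta KT}{\sigma_kb}+\frac{3\Lambda(d)}{\sigma_k}+B_k .$$

The claim follows from $b\ge\eta^2KT$ and $1/\sigma_k\le(k+2)^2$. ∎

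**(b)** Next we show that the probes cost little, whether or not their levels are long enough.

**Proposition C.2.** $\ \mathbb E\sum_{t\le\tau}\langle x(t)-\pi(t),\ell_t\rangle\le17\eta KT$.

*Proof.* By the definition of $x(t)$ and by (6),

$$\langle x(t)-\pi(t),\ell_t\rangle=-\sum_k\sigma_k\langle z_k(t),\rho(t)\rangle=\sum_k\sigma_k\langle w_k(t)-z_k(t),\rho(t)\rangle . \tag{12}$$

Fix $c\in\mathcal C_k$ with first round $s$, and let $t\in c$. The vector $w_k(t)-z_k(t)=w_c-e_{J_c}$ has mean zero under $\mathbb E_c$. The vector $\rho(t)$ equals an $\mathcal F_{s-1}$-measurable vector plus $\langle\pi(t)-\bar\pi(t),\ell_t\rangle\mathbf 1$. Conditioning on $J_c$ and using Lemma B.1,

$$\big|\mathbb E_c\langle w_c-e_{J_c},\rho(t)\rangle\big|\le2\delta_c\,\mathbb E_c\big|\langle\mathbf 1,w_c-e_{J_c}\rangle\big|\le4\|w_c\|_1\delta_c .$$

By (5), the sum of these bounds over $t\in c$ is at most $b\delta_c$. By Lemma B.1, the live cells of level $k$ therefore contribute at most $16\eta KT$ in expectation. Removing the rounds after $\tau$ changes this by at most $2B_k\le\eta KT$. Insert these bounds in (12) and use $\sum_k\sigma_k\le1$. ∎

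Since $\{t\le\tau\}\in\mathcal F_{t-1}$, the expected regret against arm $i$ during the phase is the sum of the two quantities bounded in Propositions C.1 and C.2.

**(c)** We now show that the algorithm rarely abandons a value of $b$ that is large enough.

**Proposition C.3.** *If $b\ge d$ and $b\ge600\{\eta^2KT+\eta\Lambda(d)\}$, then Step 4 ends the phase with probability at most $1/4$.*

*Proof.* If the update of a cell $c$ of level $k$ is applied, it changes $\Psi$ by

$$X_c=\frac{B_k}{\sigma_k}\sum_{j=1}^Kw_{c,j}\big(e^{\eta\sigma_k\hat r_{c,j}}-1\big).$$

Since $e^u-1\ge u$ and $\sum_jw_{c,j}\hat r_{c,j}\ge-1$, we have $X_c\ge-\eta B_k$.

Let $\Psi_\tau$ be the value computed in Step 4 of round $\tau$. At that point, at most two live cells of each level have not had their updates applied. Also $\sum_kB_k\le2\eta T$. Hence

$$\Psi_\tau\le\frac b{64}+\sum_{\text{live }c}X_c+4\eta^2T . \tag{13}$$

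From (4), we have $\eta\sigma_k\hat r_{c,j}\le1$ and

$$\mathbb E_c\hat r_{c,j}^2\le\frac1{1-\|w_c\|_1}+\frac1{w_{c,j}}\le\frac2{w_{c,j}} .$$

Theorem 4.2 applies to every level, because $b\ge d$. Using it together with (5) and the inequality $e^u\le1+u+u^2$ for $u\le1$,

$$\mathbb E_cX_c\le\frac{\eta\sigma_k}{3}\,\mathbb E_c\sum_{t\in c}\langle w_k(t),\rho(t)\rangle+\frac{\eta\sigma_kb}{2}\,\varepsilon_c+2\eta^2\sigma_kKB_k .$$

We sum the three terms over the live cells of all levels and take expectations.

- In the first term, each round $t\le\tau$ contributes zero by (6). The later rounds contribute at most $\frac\eta3\sum_k\sigma_kB_k\|w_k(\tau)\|_1$. By (5), this is at most $\eta b/24\le b/64$.
- By Theorem 4.2, the second term contributes at most $48\eta^2KT+\eta\Lambda(d)/2$.
- Since $|\mathcal C_k|\le2T/B_k$, the third term contributes at most $4\eta^2KT$.

Substituting in (13),

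$$\mathbb E\,\Psi_\tau\le\frac b{32}+54\eta^2KT+\frac{\eta\Lambda(d)}2\le\frac b8 .$$

As $\Psi_\tau\ge0$, Markov's inequality gives $\mathbb P(\Psi_\tau>b/2)\le1/4$. ∎

**(d)** Finally we sum over the phases. Let $b_0=\lceil\eta^2KT\rceil$. Let $\kappa\ge0$ be the smallest integer for which $B^*=2^\kappa b_0$ satisfies both conditions of Proposition C.3. Then $B^*\le2d+1200\{\eta^2KT+\eta\Lambda(d)\}$. Since $\eta KT=G/4$, it follows that

$$B^*/\eta\le1200\,\Gamma,\qquad 2^\kappa\le4800\,\Gamma/G . \tag{14}$$

If $B^*>\eta T$, then $R(T)\le T<B^*/\eta$, and the theorem follows from (14). Assume therefore that $B^*\le\eta T$. Both $\Lambda(d)$ and $\eta KT$ are at most $B^*/\eta$.

Consider a phase with $b=2^{-k}B^*$, where $0\le k\le\kappa$. Its level $k$ has $B_k=B^*\ge d$. By stages (a) and (b), its expected regret is at most $C(k+2)^5(B^*/\eta)\log K$.

Consider next a phase with $b=2^jB^*$, where $j\ge1$. By stage (c), it is reached with probability at most $4^{-j}$. Given that it is reached, its expected regret is at most $C\,2^j(B^*/\eta)\log K$. When $b\le\eta T$, this follows from stages (a) and (b) with $k=0$. Otherwise it follows from $T<b/\eta$.

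Adding these bounds,

$$R(T)\le C\,\frac{B^*}{\eta}\log K\,\Big\{\sum_{k=0}^\kappa(k+2)^5+\sum_{j\ge1}2^{-j}\Big\}\le C\,\Gamma\log^6\!\Big(\frac{2\Gamma}G\Big)\log K,$$

where the last step uses (14). For an environment of span $d$ and $G=\sqrt{KT}$, we have $\Gamma\le2dG$. This gives the second statement. ∎

## D Proof of Theorem 5.1

As in the lower bound of Cesa-Bianchi et al. (2018), we use the delays to compress the information from a whole block of pulls into one noisy number. Here the delayed environment must also imitate an undelayed one.

Let $R^*$ be the supremum in the theorem. The class contains all undelayed environments, so $R^*\ge G$, and $G>0$ by (1). We may therefore assume that $\lambda>0$. Put

$$L=\lfloor d/2\rfloor,\qquad \Delta=\min\Big\{\frac{\lambda}{6T},\ \frac{LK}{20480\,G}\Big\}\le\frac16 .$$

**(a) The environments.** Divide the positive integers into consecutive blocks of length $L$. Let $U_1,U_2,\dots$ be independent, with the density $f$ of Lemma A.3. For a round $t$ in block $n$, define the losses as follows.

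- *Environment $0$* is undelayed, with $\ell_t(j)=U_n+\Delta I(j\ne1)+2\Delta I(n\ge2)$.
- *Environment $i$*, for $i\ne0,1$, has immediate components $\ell_t^{(0)}(j)=U_n+\Delta I(j\ne1)$. In addition, every arm $j\ne i$ has a delayed loss $2\Delta$, spread evenly over the $L$ rounds of block $n+1$.

All losses lie in $[0,1]$. In environment $i$, the delays are at most $2L-1<d$ and $\Lambda(1)=2\Delta T\le\lambda$. So every realization belongs to the class in the theorem.

In environment $0$, arm $1$ is better than every other arm by $\Delta$ per round. In environment $i$, arm $i$ is better than every other arm by at least $\Delta$ per round.

**(b) A rarely pulled arm.** In environment $0$, the expected number of pulls of arms other than $1$ is at most $G/\Delta$. Hence some arm $i\ne1$ is pulled at most $2G/(K\Delta)$ times in expectation. Fix this arm.

Let $N_n$ be its number of pulls in block $n$, with $N_0=0$. Define

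$$n_0=\frac{8G}{K\Delta},\qquad E=\Big\{\sum_nN_n\le n_0\Big\}.$$

Write $P_0$ and $P_i$ for the laws under the two environments. By Markov's inequality, $P_0(E)\ge3/4$.

**(c) The two environments are hard to distinguish.** In both environments, the observation in a round $t$ of block $n$ is

$$y(t)=V_n+\Delta I(a(t)\ne1)+2\Delta I(n\ge2),$$

where $V_n=U_n$ under $P_0$ and $V_n=U_n-2\Delta N_{n-1}/L$ under $P_i$.

Fix the internal randomness of the algorithm. Its pulls in blocks $1,\dots,n$ are then functions of $V_1,\dots,V_n$, and these functions are the same in both environments.

Define a third law $Q$ by $V_n=U_n-h_n$, where

$$h_n=\frac{2\Delta N_{n-1}}{L}\,I(N_1+\dots+N_{n-1}\le n_0).$$

The densities of $Q$ and $P_i$ agree on $E$, so $Q(E)=P_i(E)$. Since $N_{n-1}\le L$, every path satisfies

$$\sum_n20h_n^2\le\frac{80\Delta^2n_0}{L}=\frac{640\,\Delta G}{KL}\le\frac1{32}.$$

By Lemmas A.2 and A.3, the total variation distance between $P_0$ and $Q$ is at most $1/4$. Averaging over the internal randomness gives $P_i(E)\ge1/2$.

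**(d) Conclusion.** In environment $i$, each pull of an arm other than $i$ adds at least $\Delta$ to the regret. The regret averaged over $U_1,U_2,\dots$ is therefore at least

$$\frac{\Delta(T-n_0)}2=\frac{\Delta T}2-\frac{4G}K\ge\frac{\Delta T}2-2G .$$

Thus $R^*\ge\Delta T/2-2G$. Together with $R^*\ge G$, this gives $R^*\ge\max\{G,\Delta T/6\}$. Since $L\ge d/3$, the definition of $\Delta$ yields the theorem. ∎
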